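# How Often Can the Lead Change in the History Sensitive Cascade Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the history sensitive cascade model, which of two seed sets has more influence can depend on the deadline. We ask how many times the lead can change as the deadline grows. On directed graphs with $n$ vertices and unrestricted weights, the maximum lies between $2^{n-6\sqrt n}$ and $2^n$ for large $n$. The lower bound holds even for the two best single seeds. With symmetric weights we obtain $2^{n/2-O(\sqrt n)}$ changes. On directed graphs with at most $r$ distinct weights, where $16\le r\le n^{1/10}$, the maximum is $n^{\Theta(r)}$. Our exponential examples use weights with exponentially many bits, and their leads are doubly exponentially small. We prove that such small leads are unavoidable: the number of changes with margin $\epsilon$ is at most polynomial in $n$ and $\log(1/\epsilon)$.

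## 1 Introduction

In network diffusion, a few nodes called seeds start out active, and activity then travels along the edges. In the History Sensitive Cascade Model (HSCM) of [Zha09] and Tsikhanovich and Smilyanov [TS09], an active node tries to activate its neighbors again at every time step. Every node reachable from the seeds is activated in the end, so seed sets are compared at a deadline.

The comparison depends on the deadline. A company may find that one group of customers is the better choice for a short campaign and another group for a long one. In their last experiment, Tsikhanovich and Smilyanov follow two seed selection methods over time, on a graph whose weights all equal 0.2, and guess how the comparison will turn out in the long run. This suggests a question:

- How many times can two seed sets overtake each other as the deadline grows?

In the Independent Cascade Model the answer is less than $n$, since the process stops within $n-1$ steps. One might expect a polynomial answer for HSCM too. Each node is activated only once, and the graph has fewer than $n^2$ parameters. However, the Markov chain used in [TS09] to compute influence has $2^n$ states, and we show that the number of states gives the correct exponent.

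Our results, for large $n$, are as follows.

- On directed graphs with arbitrary weights, the maximum number of lead changes is between $2^{n-6\sqrt n}$ and $2^n$. The best single seed can change that often (Theorems 1 and 2).
- With symmetric weights, two influence curves can cross $2^{n/2-O(\sqrt n)}$ times, and the activation probabilities of two vertices can cross $2^{n-O(\sqrt n)}$ times (Theorem 3).
- On directed graphs with at most $r$ distinct weights, $16\le r\le n^{1/10}$, the maximum is $n^{\Theta(r)}$ (Theorems 1 and 4). With one weight there are $O(n^3)$ changes, but the last can come exponentially late (Theorem 5).
- For $\epsilon\le 1/2$, every graph has $O(n^2\log(n/\epsilon)(n+\log(1/\epsilon)))$ changes with margin $\epsilon$ (Theorem 6).

These are worst-case results in terms of the number of vertices. The weights in Theorems 2 and 3 have exponentially many bits.

## 2 Related Works

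Influence maximization was formulated as a discrete optimization problem in [KKT03], and deadlines are studied in [TS09] and [CLZ12]. These papers optimize for one given horizon. Holme [Hol17] computes how the best seeds of an SIR epidemic vary with the infection rate, on graphs with at most seven nodes. We know of no earlier bounds on the number of lead changes in HSCM.

The closest result is in network reliability. Kelmans [Kel98] shows that the reliability functions of two graphs can cross arbitrarily many times as the common edge probability varies. Those functions are polynomials of degree at most the number of edges, so simple graphs give only $O(n^2)$ crossings.

Our construction borrows four ideas.

- A parametric minimum cut problem can have exponentially many breakpoints [Car83].
- Among sets of one size, a complete graph adds the same amount to every cut, as in the hardness proof for bisection [GJS76].
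- Interpolation can isolate the sets of one size, as in hardness proofs for reliability [PB83].
- A polynomial of degree $m$ can be assembled from $O(\sqrt m)$ powers of its variable [PS73].

The upper bounds use a discrete form of the classical rule of signs for exponential sums, and Jensen's formula.

## 3 Problem Definitions

**Definition 1. History Sensitive Cascade Model.** An instance is a directed graph $G=(V,E)$, without loops or parallel edges, with weights $w:E\to(0,1]$. At time $0$ a nonempty seed set $A$ is active. In step $t$, each edge $uv$ whose tail is active at time $t-1$ activates $v$ with probability $w(uv)$, independently of all other attempts. Active vertices stay active. The *influence* $\sigma(A,t)$ is the expected number of active vertices at time $t$.

Equivalently, each edge has an independent geometric delay in $\{1,2,\dots\}$. A vertex is active at time $t$ if some path from $A$ reaches it with total delay at most $t$.

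An *undirected edge* is a pair of opposite edges of equal weight. The weights are *symmetric* if all edges are undirected. A *sure* edge has weight 1. An edge of *rate* $\rho$ has weight $1-2^{-\rho}$. Rate or weight 0 means that the edge is absent.

**Definition 2. Lead Changes.** The number of *sign changes* of a real sequence $f$ is the largest $N$ for which there are $t_0<\dots<t_N$ with $f(t_0),\dots,f(t_N)$ nonzero and alternating in sign. The *lead changes* of seed sets $A,B$ are the sign changes of
$$\Delta(t)=\sigma(A,t)-\sigma(B,t).$$
If we also require $|\Delta(t_i)|\ge\epsilon$ for all $i$, we speak of lead changes *with margin* $\epsilon$.

**Definition 3. Lead Change Problem.** Determine $L(n)$, the largest number of lead changes on a graph with at most $n$ vertices. Determine also $L(n,r)$, the same maximum over graphs with at most $r$ distinct weights.

## 4 Solutions

### 4.1 Upper Bounds from the Transition Matrix

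Let $P$ be the transition matrix on subsets of $V$. Its diagonal entries are
$$\theta_S=\prod_{uv\in E:\ u\in S,\ v\notin S}(1-w(uv)).$$
Group the trajectories by the chain $A=S_0\subsetneq\dots\subsetneq S_j$ of states they visit. Here $j\le n-1$, and
$$\sigma(A,t)=\sum_{\text{chains}}|S_j|\Big(\prod_{i=1}^jP(S_{i-1},S_i)\Big)\,h_{t-j}(\theta_{S_0},\dots,\theta_{S_j}),\tag{1}$$
where $h_k$ is the sum of all monomials of degree $k$, and $h_k=0$ for $k<0$.

**Theorem 1.** *$L(n)<2^n$ and $L(n,r)<n(n^2/4+1)^r$.*

*Proof.* Let $\mathsf E$ be the shift, $(\mathsf Ef)(t)=f(t+1)$. If $f$ has $N$ sign changes and $\theta\ge0$, then $(\mathsf E-\theta)f$ has at least $N-1$. This is clear for $\theta=0$. For $\theta>0$, some increment of $f(t)/\theta^t$ between $t_{i-1}$ and $t_i$ has the sign of $f(t_i)$, and these increments are positive multiples of the values of $(\mathsf E-\theta)f$. A sequence annihilated by one such factor has no sign change. By induction, a sequence annihilated by $D$ factors has fewer than $D$.

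The sequence $h_{t-j}(\theta_{S_0},\dots,\theta_{S_j})$ has generating function $z^j/\prod_i(1-\theta_{S_i}z)$, so $\prod_i(\mathsf E-\theta_{S_i})$ annihilates it. By (1), $\prod_{S\subseteq V}(\mathsf E-\theta_S)$ annihilates $\Delta$. This gives the first bound.

For the same reason $\prod_{\theta\in\Theta}(\mathsf E-\theta)^n$ annihilates $\Delta$, where $\Theta$ is the set of distinct diagonal entries. At most $n^2/4$ edges leave any set, and $\theta_S$ is determined by how many edges of each weight leave $S$. Hence $|\Theta|\le(n^2/4+1)^r$. □

### 4.2 An Oscillating Core

We first build a graph in which a certain signed sum of probabilities oscillates. The graph has a source, a set of core vertices, and some probes. We look at the rare event that no probe is yet active. Among the core states of one fixed size, those most likely on this event change exponentially often over time. Later sections turn the signed sum into a difference of influences.

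Fix integers $1\le d<m$ and let $U=\{1,\dots,m\}$. Give the elements of $U$ nonnegative integer *labels* $c_u$, with $c_1=1$, $c_2=2$, and $4\mid c_u$ for $u\ge3$. Let $\omega_1=1$ and $\omega_u=2$ for $u\ge2$. We write $c(S)=\sum_{u\in S}c_u$, and likewise for other quantities indexed by $U$. Put
$$x_S=2^{-\omega(S)},\qquad J=\{c(S):S\subseteq\{3,\dots,m\},\ |S|=d-1\}.$$

Fix also a set of *ordinary probes* $y$, each with an integer *multiplier* $\mu_y\ge0$, and let $\Omega=\sum_y\mu_y$. Define
$$I=c(U),\qquad K=I^2,\qquad \Gamma=Km+1,\qquad H=m(\Gamma+1),$$
$$T_0=4H+2m+2,\qquad M=2IT_0+\Gamma+2\Omega,$$
$$\alpha_u=M(c_u+1),\qquad \beta_u=\alpha_u+Ic_u-\Gamma.$$

**Definition 4. Core Graph.** The vertices are a source $s$, the set $U$, the ordinary probes, and one more probe $y_0$. For $u\in U$ there are undirected edges

- to $s$, of rate $\alpha_u$;
- to each other $v\in U$, of rate $K-c_uc_v$;
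- to each ordinary probe $y$, of rate $\mu_y\omega_u$;
- to $y_0$, of rate $\beta_u-\Omega\omega_u$.

All rates are nonnegative, and the total rate from $u$ to the probes is $\beta_u$.

Seed $s$. For $S\subseteq U$, let $W_t(S)$ be the probability that the active set at time $t$ is exactly $S\cup\{s\}$. The total rate of the edges leaving this set is
$$\begin{aligned}\lambda(S)&=\alpha(U\setminus S)+\beta(S)+\sum_{u\in S,\ v\in U\setminus S}(K-c_uc_v)\\&=\alpha(U)-\Gamma|S|+K|S|(m-|S|)+c(S)^2.\end{aligned}\tag{2}$$

**Lemma 1.** *For all $S\subseteq U$ and $t\ge1$,*
$$\big|\log_2W_t(S)-\alpha(S)+t\lambda(S)\big|\le H.$$

*Proof.* When a vertex is added to $S$, the last two terms of (2) grow by at most $Km$ in total. So $\lambda$ drops by at least 1.

Let $\rho_v(S')\in[\alpha_v,\alpha_v+Km]$ be the total rate from $S'\cup\{s\}$ to $v$. The probability of moving in one step from $S'$ to $S''\supseteq S'$, with no probe activated, is
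$$2^{-\lambda(S')}\prod_{v\in S''\setminus S'}\big(2^{\rho_v(S')}-1\big).$$

A trajectory $\emptyset=S_0\subseteq\dots\subseteq S_t=S$ is determined by the activation times $\tau_v\in\{1,\dots,t\}$ of the vertices $v\in S$. We have
$$\sum_{j<t}\lambda(S_j)\ge t\lambda(S)+\sum_{j<t}|S\setminus S_j|=t\lambda(S)+\sum_{v\in S}\tau_v.$$
The trajectory therefore has probability at most $2^{\alpha(S)+Km^2-t\lambda(S)}\prod_v2^{-\tau_v}$. Summing over the $\tau_v$ gives the upper bound.

For the lower bound, keep only the trajectory with all $\tau_v=1$. Its probability is at least $2^{\alpha(S)-m-\lambda(\emptyset)-(t-1)\lambda(S)}$, and $\lambda(\emptyset)-\lambda(S)\le\Gamma m$ by (2). □

Let $\Phi$ be the polynomial of degree less than $2m$ with
$$\Phi(2^{-(2d-1)})=1,\qquad\Phi(2^{-2d})=-1,$$
and $\Phi(2^{-j})=0$ for all other $j\in\{0,\dots,2m-1\}$. In particular $\Phi(1)=0$.

The value $\omega(S)$ is $2|S|-1$ if $1\in S$, and $2|S|$ otherwise. Also $1\in S$ exactly when $c(S)$ is odd. So $\Phi(x_S)=0$ if $|S|\ne d$, and $\Phi(x_S)=(-1)^{c(S)+1}$ if $|S|=d$. Define
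$$F(t)=\sum_{S\subseteq U}\Phi(x_S)\,W_t(S).$$

**Lemma 2.** *There are $2|J|$ times in $[T_0,M]$ at which $F$ alternates in sign. At each such time $t$ we have $|F(t)|\ge2^{-H-1-t\alpha(U)}$.*

*Proof.* For $|S|=d$ we have $\alpha(S)=M(c(S)+d)$. By (2),
$$\alpha(S)-t\lambda(S)=e_t-t\Big(c(S)-\frac M{2t}\Big)^2,$$
where $e_t$ does not depend on $S$.

Let $i=c(S_*)\ge1$ for some $d$-element set $S_*$, and take $t=t_i=\lfloor M/(2i)\rfloor$. Then $t\ge T_0\ge4I$, and so
$$i\le \frac M{2t}\le i+\frac it\le i+\frac14.\tag{3}$$
By Lemma 1, $W_t(S_*)\ge2^{e_t-t/16-H}$. The $d$-element sets with $c(S)\neq i$ have total probability at most $2^{m+e_t-9t/16+H}$. This is at most $W_t(S_*)/2$, because $t/2\ge2H+m+1$.

All $d$-element sets with $c(S)=i$ enter $F$ with the same sign. Thus $F(t_i)$ has sign $(-1)^{i+1}$ and absolute value at least $W_t(S_*)/2$. Lemma 1 and $\lambda(S_*)\le\alpha(U)$ give the stated bound.

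For every $j\in J$ we can take $i=j+1$ and $i=j+2$, by adding vertex 1 or vertex 2 to a set with label sum $j$. The elements of $J$ are multiples of 4, so these values of $i$, in increasing order, alternate in parity. By (3), $t_i$ is strictly decreasing in $i$. □

We call the times in Lemma 2 the *test times*.

### 4.3 Reading the Core with Few Vertices

Let $p=\lceil\sqrt{2m}\,\rceil$. The polynomials $x^{pl}(1-x^j)$, for $1\le j\le p$ and $0\le l<p$, have the distinct degrees $1,\dots,p^2$. They form a basis of the polynomials of degree at most $p^2$ that vanish at 1. Hence
$$\Phi(x)=\sum_{j,l}\gamma_{jl}\,x^{pl}(1-x^j)$$
with rational $\gamma_{jl}$. Let $\gamma^+_{jl}$ and $\gamma^-_{jl}$ be the positive and negative parts of $\gamma_{jl}$, and let $\|\gamma\|=\sum|\gamma_{jl}|$. Then $\|\gamma\|\ge1$, since $\Phi$ takes the value 1 on $[0,1]$.

**Definition 5. Readout Graph.** Take the core graph with ordinary probes $y_1,\dots,y_p$ and $z_0,\dots,z_{p-1}$, where $y_j$ has multiplier $j$ and $z_l$ has multiplier $pl$. Add

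- a *collector* $g$, joined to every probe, including $y_0$, by a sure undirected edge;
- *outputs* $o_l^+$ and $o_l^-$ for $0\le l<p$. The output $o_l^\pm$ is joined to $g$ and $z_l$ by sure edges, and to each $y_j$ by an edge of weight $\eta\gamma^\pm_{jl}$.

The edges at the outputs are either all undirected or all directed into the outputs.

For $\eta$ we take the largest power of 2 that is at most $|F(t)|/(2\|\gamma\|^2)$ at every test time. Since $|F|\le1$, all weights are at most 1.

Seed $s$, and let
$$D(t)=\sum_l\Big(\Pr[o_l^+\text{ is active at time }t+2]-\Pr[o_l^-\text{ is active at time }t+2]\Big).$$

**Lemma 3.** *In either version, at every test time $D(t)$ has the sign of $F(t)$, and $|D(t)|\ge\eta|F(t)|/2$.*

*Proof.* If some probe is active at time $t$, then $g$ is active at time $t+1$ and every output is active at time $t+2$.

Otherwise the active set at time $t$ is $S\cup\{s\}$ for some $S\subseteq U$. The collector and the outputs are then still inactive at time $t+1$. Each ordinary probe $y$ is inactive at time $t+1$ with probability $x_S^{\mu_y}$, independently of the others. Hence
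$$\Pr[o_l^\pm\text{ is inactive at time }t+2]=\sum_SW_t(S)\,x_S^{pl}\prod_{j=1}^p\Big(1-\eta\gamma_{jl}^\pm(1-x_S^j)\Big).$$
For $q_j\in[0,1]$ we have $|\prod_j(1-q_j)-1+\sum_jq_j|\le(\sum_jq_j)^2$. Apply this to each product and subtract. The terms of order zero in $\eta$ cancel, and the terms of order one sum to $\eta F(t)$. So
$$|D(t)-\eta F(t)|\le\eta^2\|\gamma\|^2\le\eta|F(t)|/2.\qquad\square$$

**Theorem 2.** *For all large $n$, there is a directed graph with at most $n$ vertices and two seeds $a,b$ whose lead changes at least $2^{n-6\sqrt n}$ times, with margin $2^{-2^{O(n)}}$. At each of the witnessing deadlines, the leader is the unique best single seed in the graph.*

*Proof.* Take $c_u=2^{u-1}$ and $d=\lfloor m/2\rfloor$. Distinct sets have distinct label sums, so
$$|J|=\binom{m-2}{d-1}\ge\frac{2^{m-2}}{m}.$$

Use the readout graph with edges directed into the outputs. Add a vertex $a$ with sure edges to $s$ and to every $o_l^-$. Add a vertex $b$ with sure edges to $s$ and to every $o_l^+$. No edges enter $a$ or $b$.

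Either seed activates $s$ at time 1. No edges leave the outputs, so the rest of the readout graph evolves in the same way for both seeds. Each seed activates $p$ outputs at once and leaves the other $p$ to the cascade. Therefore
$$\sigma(\{a\},t+3)-\sigma(\{b\},t+3)=D(t).$$
By Lemmas 2 and 3, there are at least $2|J|-1$ lead changes.

The graph has $n'=m+4p+5$ vertices. Taking $m=n-\lceil4\sqrt{2n}\,\rceil-9$ makes $n'\le n$. Since $4\sqrt2<6$, the count is at least $2^{n-6\sqrt n}$ for large $n$.

The numbers $H$, $M$ and $\alpha(U)$ are $2^{O(m)}$. Also $\|\gamma\|\le2^{\mathrm{poly}(m)}$, by Lagrange's formula and Cramer's rule. Lemmas 2 and 3 now give the margin.

A single seed other than $a$ or $b$ has influence at most $n'-2$. The edges from $s$ to $U$ and from $U$ to $y_0$ have rate at least $2IT_0$. So, except with probability at most $(m+1)2^{-2IT_0}<1/n'$, seeding $a$ activates $U$ by time 2, $y_0$ by time 3, $g$ by time 4, and everything but $b$ by time 5. Hence $\sigma(\{a\},t)>n'-2$ for $t\ge5$, and the same holds for $b$. □

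### 4.4 Symmetric Weights

**Theorem 3.** *For all large $n$, there are connected graphs with at most $n$ vertices and symmetric weights of each of the following kinds.*

1. *Two single seeds have at least $2^{n/2-O(\sqrt n)}$ lead changes.*
2. *For one seed $s$ and two vertices $a,b$, the sequence $\Pr[a\text{ is active at time }t]-\Pr[b\text{ is active at time }t]$ has at least $2^{n-O(\sqrt n)}$ sign changes.*

*Proof.* Use the labels of Theorem 2 and the undirected readout graph. Let $\tau$ be the first time at which a probe is active.

For part 1, take two copies. Keep only the outputs $o_l^+$ in the first and only the outputs $o_l^-$ in the second. The two sources are the competing seeds.

No output is active before time $\tau+1$, so no output can activate a neighbor before time $\tau+2$. Its neighbors are probes and the collector, and all of these are active by time $\tau+2$ in any case. The vertices other than the outputs therefore evolve with the same law in both copies, and the difference of influences at time $t+2$ is $D(t)$.

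The two copies have $2m+O(\sqrt m)$ vertices. Join them by an edge of very small weight. By continuity, this preserves the signs at the finitely many test times.

For part 2, take one full copy and add vertices $g',a,b$. Join $g'$ to $g$, $a$ and $b$ by sure edges. Join $a$ to every $o_l^+$, and $b$ to every $o_l^-$, by edges of weight $\delta$.

Both $a$ and $b$ are active by time $\tau+3$, and neither is active before time $\tau+2$. Their states at time $t+3$ can thus differ only if $\tau=t+1$. In that case each can be activated by then only through its outputs that are active at time $t+2$. When $\tau\ne t+1$, the outputs at time $t+2$ are all active or all inactive, and they contribute nothing to $D(t)$.

The difference of activation probabilities at time $t+3$ is therefore $\delta D(t)+O(p^2\delta^2)$. Take $\delta$ small enough to preserve the sign at every test time. □

### 4.5 Few Distinct Weights

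**Theorem 4.** *For all large $n$ and $16\le r\le n^{1/10}$, we have $L(n,r)=n^{\Theta(r)}$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound we need labels with few distinct values, and a readout that does not store the coefficients of $\Phi$ in its weights.

*Labels.* Let $k=\lfloor(r-10)/6\rfloor$ and $h=\lfloor n^{1/11}\rfloor$. Besides 1 and 2, use $h$ copies of each of $4,4h,\dots,4h^{k-1}$, and $kh$ zeros. Thus $m=2kh+2$. Let $d=kh+1$. Writing $j<h^k$ in base $h$ and padding with zero labels shows that $4j\in J$. So $|J|\ge h^k$.

*Readout.* By Lagrange's formula, some positive multiple of $\Phi$ has integer coefficients of absolute value less than $2^\ell$, where $\ell=O(m^2)$. Use $\Phi(1)=0$ and write the coefficients in binary. For some $\kappa>0$ this gives
$$\kappa\,\Phi(x)=\sum_{(j,e)}\pm\,2^{-e}(1-x^j),$$
a sum of at most $2m\ell$ terms with $1\le j<2m$ and $1\le e\le\ell$.

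Take the core graph with ordinary probes $y_1,\dots,y_{2m-1}$, all of multiplier 1. Add a sure directed path $g_0\to\dots\to g_\ell$, with a sure edge from every probe to $g_0$.

For each term $(j,e)$ add a directed path $v_0\to\dots\to v_\ell$, in which $e$ edges have weight $1/2$ and the rest are sure. Add sure edges from $y_1,\dots,y_j$ to $v_0$, and from $g_\ell$ to $v_\ell$. Call $v_\ell$ an output, with the sign of its term. Make the numbers of positive and negative outputs equal by adding outputs whose only edge is a sure edge from $g_\ell$.

Seed $s$, and let $\tau$ be the first time at which a probe is active. Every output is activated at time $\tau+\ell+1$ or $\tau+\ell+2$. The output of $(j,e)$ takes the earlier time exactly when one of $y_1,\dots,y_j$ is active at time $\tau$ and its $e$ uncertain edges all succeed at the first attempt. So it is inactive at time $t+\ell+2$ with probability
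$$\sum_SW_t(S)\big(1-2^{-e}(1-x_S^j)\big).$$
For an added output this probability is $\sum_SW_t(S)$.

As in Theorem 2, give $a$ sure edges to $s$ and the negative outputs, and give $b$ sure edges to $s$ and the positive outputs. Then $\Delta(t+\ell+3)=\kappa F(t)$.

*Counting.* The labels take at most $k+3$ values, and the label of $u$ determines the rates from $u$ to $s$ and to $y_0$. The products $c_uc_v$, $u\ne v$, take at most $4k+1$ values. All remaining weights are $1/2$, $3/4$ or 1. In total there are at most $6k+10\le r$ weights.

The graph has $O(m\ell^2)=O((kh)^5)=o(n)$ vertices. By Lemma 2, it has at least $2h^k-1=n^{\Omega(r)}$ lead changes. □

When all weights are equal, Theorem 1 allows only $O(n^3)$ changes. Even so, a plot over polynomially many time steps need not reveal the final leader.

**Theorem 5.** *Fix $w\in(0,1)$, for example $w=0.2$. There are directed graphs on $n$ vertices, for arbitrarily large $n$, with all weights equal to $w$ and the following property. One seed leads another for all $2\le t\le2^{\Omega(n)}$, but trails it for all sufficiently large $t$.*

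*Proof.* Let $q=1-w$. Consider a graph with a root, an edge from the root to a vertex $s$, and edges from $s$ to $v_1,\dots,v_m$. A vertex $f$ has edges from all the $v_i$, and a vertex $f'$ has edges from $v_1,\dots,v_{m-1}$.

Take two copies, whose roots $a$ and $b$ are the seeds. In the first, add a vertex $x$ with an edge from $a$, and a vertex $y$ with an edge from $f$. In the second, add $x'$ with edges from $b$ and $s$, and $y'$ with an edge from $f'$. Only these four vertices contribute to $\Delta$.

Let $Z$ be a sum of two independent edge delays. At time $t$, the activation probability of $x'$ exceeds that of $x$ by $q^t\Pr[Z\le t]$. For $t\ge2$ this lies in $[w^2q^t,q^t]$.

The activation times of $y$ and $y'$ are distributed as $Z+\min_{i\le m}Z_i$ and $Z+\min_{i<m}Z_i$, where the $Z_i$ are independent copies of $Z$. So the activation probability of $y$ exceeds that of $y'$ by
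$$\sum_{j\ge2}\Pr[Z=t-j]\,\Pr[Z\le j]\,\Pr[Z>j]^{m-1}.$$
For $i,j\ge2$ we have $\Pr[Z=i]=(i-1)w^2q^{i-2}$ and $\Pr[Z>j]\le(1-w^2)^{j/3}$. The sum is therefore at most $2^{-\Omega(m)}tq^t$, and $b$ leads for $2\le t\le2^{\Omega(m)}$. The term $j=2$ alone is a fixed positive multiple of $(t-3)q^t$ for $t\ge4$, so $a$ leads for all large $t$. □

### 4.6 Lead Changes with a Margin

**Theorem 6.** *For $n\ge2$ and $0<\epsilon\le1/2$, any two seed sets in an $n$-vertex graph have*
$$O\big(n^2\log(n/\epsilon)\,(n+\log(1/\epsilon))\big)$$
*lead changes with margin $\epsilon$.*

*Proof.* Let $t_0<\dots<t_N$ be witnessing times. We first show that few of them lie at any one time scale, and then that few scales matter.

*One scale.* For $t\ge j$, $h_{t-j}(\theta_0,\dots,\theta_j)$ is the divided difference of $x^t$ at $\theta_0,\dots,\theta_j$. The Hermite–Genocchi formula expresses it as
$$t(t-1)\cdots(t-j+1)\int\xi^{\,t-j}.$$
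Here $\xi\in[0,1]$ is a convex combination of the $\theta_i$, and the integral is over the simplex of coefficients, with total mass $1/j!$. Substituting this into (1) extends $\Delta$ to a holomorphic function on $\operatorname{Re}z>n$ that is real on the real axis.

Let $T\ge4n$ be a witnessing time, let $T'=\lfloor T/2\rfloor$, and suppose $|z-T|\le T/2$. Then $|\xi^{z-j}|\le\xi^{T'-j}$. For $0\le i\le n-2$ we also have
$$|z-i|\le3T/2\le6(T'-i).$$
All terms of (1) are nonnegative at $T'$, so
$$|\Delta(z)|\le6^n\big(\sigma(A,T')+\sigma(B,T')\big)\le2n6^n.$$

Since $|\Delta(T)|\ge\epsilon$, Jensen's formula allows at most $\log_2(2n6^n/\epsilon)$ zeros in $|z-T|\le T/4$. There is a zero between any two consecutive witnessing times. Hence $[T,5T/4]$ contains $O(n+\log(1/\epsilon))$ witnessing times. Covering greedily, an interval $[X,RX]$ with $X\ge4n$ and $R\ge2$ contains $O((n+\log(1/\epsilon))\log R)$ of them.

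*Few scales.* Put $\zeta=\epsilon/(4n^3)$. At time $t$, call an edge of weight $w$ *light* if $wt<\zeta$, and *heavy* if $wt>2n\ln(1/\zeta)$. Call $t$ *quiet* if $t\ge4n$ and every edge is light or heavy.

Each edge is neither light nor heavy on an interval of times whose endpoints have ratio $(n/\epsilon)^{O(1)}$. So the number $Q$ of witnessing times that are not quiet satisfies
$$Q\le4n+O\big(n^2\log(n/\epsilon)(n+\log(1/\epsilon))\big).$$

Let $t$ be quiet. A light edge has delay at most $t$ with probability at most $\zeta$. A heavy edge has delay more than $t/n$ with probability $(1-w)^{\lfloor t/n\rfloor}\le\zeta$. So, except with probability $n^2\zeta$, the active vertices at time $t$ are exactly those reachable from the seeds along heavy edges. It follows that $\Delta(t)$ is within $2n^3\zeta=\epsilon/2$ of a number that depends only on the set of heavy edges.

Two consecutive witnessing times that are both quiet must therefore have different sets of heavy edges. This set only grows with $t$, so there are at most $n^2$ such pairs. Hence $N\le2Q+n^2$. □

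Thus any graph with $2^{\Omega(n)}$ lead changes of margin $\epsilon$ has $\epsilon\le2^{-2^{\Omega(n)}}$. The margin in Theorem 2 is optimal up to the constant in the top exponent.

## 5 Future Work

### 5.1 Weights with Few Bits

The rates in our core graph are integers with $O(n)$ bits, so the weights themselves have exponentially many bits. We do not know whether rational weights with polynomially many bits can produce superpolynomially many lead changes. For a single weight, we do not know whether the $O(n^3)$ bound is tight.

### 5.2 The Remaining Gaps

For influence curves with symmetric weights, we have placed the exponent only between $n/2$ and $n$. The factor of two comes from using a separate core for each seed. For directed graphs, it remains open whether the $O(\sqrt n)$ term in the exponent can be reduced.
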